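# Stochastic Shortest Path When Things Only Get Worse: Minimax Dynamic Regret without Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Shortest Path (SSP) algorithms of Chen, Jafarnia-Jahromi, Jain and Luo (2021) never lower a value estimate. We ask what such a learner can achieve when an adaptive adversary changes the environment at every step, subject only to the condition that optimal action values never fall. We give two model-free, parameter-free algorithms, with matching lower bounds when the number of episodes $K$ is large. The first allows arbitrary changes to costs and transitions. Its regret is of order $K^{2/3}$, and we show that its polynomial dependence on the smallest cost is unavoidable. The second handles rising costs and deleted actions under fixed transitions. It is horizon-free, and deletions add nothing to its regret bound.

## 1 Introduction

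In SSP, a learner tries to reach a goal cheaply in each of $K$ episodes. With $S$ states, $A$ actions and optimal costs at most $B$, the minimax regret in a fixed environment is $\tilde\Theta(B\sqrt{SAK})$ for large $K$ (Rosenberg et al., 2020; Cohen et al., 2021; Tarbouriech et al., 2021). Chen et al. (2021) attain this rate with algorithms that act greedily on a lower bound $Q$ for the optimal action values $Q^\star$, and only ever raise $Q$.

A lower bound on $Q^\star$ remains valid when a toll rises, a road closes, or a link is redirected to a place that is no better. This suggests a question: **how well can one learn a shortest path in an environment that only gets worse?**

The algorithms of Chen et al. do not answer it. They average costs over the whole history, so they can need $\Omega(K)$ episodes to react to one change. Bounds for general non-stationary SSP (Chen and Luo, 2022) do not answer it either. They charge for the total variation of the model, which can be $\Omega(K)$ while $Q^\star$ stays constant.

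We obtain the following results, where $c_{\min}$ is the smallest cost.

- **General deterioration (Section 4).** If $Q^\star$ never falls and each entry rises by at most $\Delta$ in total, the minimax dynamic regret for large $K$ is
$$\tilde\Theta\big(B\,(SA\Delta/c_{\min})^{1/3}K^{2/3}\big).$$
Since $\Delta\le 2B$ always holds, no variation budget is needed. Horizon-free regret, meaning only logarithmic dependence on $1/c_{\min}$, is impossible even with three states.

- **Rising costs and deletions (Section 5).** If transitions are fixed, the minimax dynamic regret is, up to an additive $\tilde O(BS^2A)$,
$$\tilde\Theta\Big(B\sqrt{SAK}+\min\big\{\sqrt{BLK},\ (B\Delta_0SA)^{1/3}K^{2/3}\big\}\Big).$$
Here $L$ counts increases of individual costs, and $\Delta_0\le B$ is the rise of the optimal cost from the initial state. Deletions are not counted in $L$.

Changing transitions with a constant $Q^\star$ also permit horizon-free regret (Proposition 3). The polynomial dependence on $1/c_{\min}$ therefore comes from combining changing transitions with rising values. Appendix A collects the bounds.

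**Techniques.** Both algorithms evaluate a sample only with value functions computed before that sample was drawn. Reusing old transitions with new values can fail in two ways. If an action is redirected and its former successor later deteriorates, the old samples overestimate its value. Even with fixed transitions, the adversary can correlate the new optimal values with past sampling errors.

The first algorithm takes the best lower confidence bound over dyadic blocks of past targets. The second writes the current value function as a sum of logarithmically many past increments, and estimates each from the samples that follow it. One deterministic inequality along the trajectory controls the confidence widths of both.

**Related Work.** Non-stationary reinforcement learning under variation budgets was studied by Cheung et al. (2020), Mao et al. (2021) and Wei and Luo (2021). For SSP, the closest work is Chen and Luo (2022). The one-step case of our problem is the restless rotting bandit. Seznec et al. (2020) solved it by taking the best confidence bound over all windows, and we borrow that idea. Our lower bounds adapt the phase constructions of Besbes et al. (2014), Seznec et al. (2020) and Chen and Luo (2022).

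In heuristic search it is well known that learned lower bounds survive cost increases (Koenig and Likhachev, 2006). Telescoping monotone estimates goes back to real-time search and dynamic programming (Korf, 1990; Barto et al., 1995; Efroni et al., 2019). Majeed and Hutter (2018) and Dong et al. (2022) showed that Q-learning tolerates non-Markov dynamics when optimal values are preserved. Our second algorithm builds on monotone variance reduction (Sidford et al., 2018), the reference-advantage decomposition (Zhang et al., 2020), and estimation of successive value differences (Jin et al., 2024).

## 2 Preliminaries

Fix a state set $\mathcal S$, an initial state $s_{\rm init}$ and a goal $g\notin\mathcal S$, and let $S=|\mathcal S|+1$. Steps are numbered $t=1,2,\dots$ across episodes, and episode $k$ starts at step $t_k$.

Before step $t$, an adversary who has seen the past chooses an instance $M_t$. It consists of nonempty action sets $\mathcal A_t(s)\subseteq\mathcal A_{t-1}(s)$ of size at most $A$ and, for each available pair $z=(s,a)$, a law for the cost and the next state. Costs lie in $[c_{\min},1]$ and have mean $\mu_t(z)$. The next state has law $P_{t,z}$. Only the action sets are shown to the learner.

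The learner plays $z_t=(s_t,a_t)$, pays $c_t$ and moves to $s'_t$. Then $s_{t+1}=s'_t$, except that a new episode starts at $s_{\rm init}$ when $s'_t=g$. All functions on states vanish at $g$.

**Bellman Optimality Equation.** Each $M_t$ has a proper policy, that is, one that reaches $g$ almost surely. Its optimal values satisfy
$$Q^\star_t(z)=\mu_t(z)+P_{t,z}V^\star_t,\qquad V^\star_t(s)=\min_{a\in\mathcal A_t(s)}Q^\star_t(s,a).$$
We assume $V^\star_t\le B$ for a constant $B\ge1$, so $Q^\star_t\le2B$. Iterating along an optimal policy shows that
$$U(s)\le\mu_t(z)+P_{t,z}U\ \text{ for all available }z=(s,a)\quad\Longrightarrow\quad U\le V^\star_t. \tag{1}$$

**Learning Objective.** The dynamic regret is
$$R_K=\sum_t c_t-\sum_{k=1}^K V^\star_{t_k}(s_{\rm init}).$$

**Deteriorating Environments.** The environment is *deteriorating* if $Q^\star_t(z)$ is nondecreasing in $t$ while $z$ is available. Let $\Delta$ be the largest value of $Q^\star_t(z)-Q^\star_1(z)$. By (1), the allowed changes include deleting an action, raising a cost, and moving transition probability to a state with equal or larger optimal cost.

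The environment has *rising costs* if $P_{t,z}=P_z$ is fixed and every $\mu_t(z)$ is nondecreasing. Deletions are still allowed. In this case $L$ is the number of pairs $(t,z)$ with $\mu_{t+1}(z)>\mu_t(z)$, and $\Delta_0=\sup_t V^\star_t(s_{\rm init})-V^\star_1(s_{\rm init})$.

**Assumption on $c_{\min}$.** We assume $c_{\min}>0$ and write $H=B/c_{\min}$. The two main algorithms do not use $B$, $c_{\min}$, $K$, $\Delta$, $\Delta_0$ or $L$.

**Other Notations.** We write $\mu_t=\mu_t(z_t)$, and $\mathbb E_t$ for expectation given the past, $M_t$ and $z_t$.

The upper-bound proofs consider the first $T$ steps, for an arbitrary finite $T$ within the $K$ episodes. Let $C$ be their total cost and let $R=C-\sum_{t_k\le T}V^\star_{t_k}(s_{\rm init})$. The notation $\tilde O$ hides powers of $\ln(BSAKT/(c_{\min}\delta))$. Our bounds on $R$ depend on $T$ only through these logarithms. Since $c_{\min}T\le BK+R$, they imply that all episodes end after polynomially many steps, and they then apply to $R_K$.

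A *run* of a pair is the set of times of some consecutive visits to it. A *block* is a run consisting of visits $(j-1)2^\ell+1,\dots,j2^\ell$. Every run is a disjoint union of $O(\ln 2T)$ blocks.

## 3 Monotone Estimates along a Trajectory

We use the greedy template of Chen et al. (2021), restricted to the available actions.

> **Algorithm 1 (template).** Start with $Q\equiv0$. At step $t$:
> 1. Let $Q_t$ be the current table, and set $V_t(s)=\min_{a\in\mathcal A_t(s)}Q_t(s,a)$.
> 2. Play a minimizing action at $s_t$, and observe $c_t$ and $s'_t$.
> 3. Possibly raise $Q(z_t)$.

Each $V_t(s)$ is nondecreasing in $t$. The update will be designed to ensure the following.

**Property 1 (Optimism).** $Q_t(z)\le Q^\star_t(z)$ for every $t$ and every available $z$.

Let $d_t=c_t+V_t(s'_t)-V_t(s_t)$ be the temporal-difference error. For numbers $x_I=(x_i)_{i\in I}$, define the confidence width
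$$\omega_t(x_I,b)=3\sqrt{\iota_t\sum_{i\in I}x_i^2}+4b\,\iota_t,\qquad \iota_t=\ln\frac{32SAt^6}{\delta}.$$
It comes from a standard self-normalized inequality, proved in Appendix E.

**Lemma 1.** Let $x_1,x_2,\dots$ be adapted, with $|x_i|\le b_i$ for predictable $1\le b_1\le b_2\le\cdots$. With probability at least $1-\delta$, every interval $I$ with last index $n$ satisfies
$$\Big|\sum_{i\in I}(x_i-\mathbb E_i x_i)\Big|\le3\sqrt{\iota\sum_{i\in I}x_i^2}+4b_n\iota,\qquad \iota=\ln\frac{16b_nn^4}{\delta}.$$

The next lemma is deterministic, so it holds however the transitions change.

**Lemma 2.** Let $\Lambda$ be an interval of steps with last step $\tau$. Let $X_t:\mathcal S\to[0,r]$ be nondecreasing in $t$, and put
$$x_t=X_t(s'_t)-X_t(s_t),\qquad \Phi=\sum_{t_k\in\Lambda}X_{t_k}(s_{\rm init})+\|X_\tau\|_1.$$
Then
$$\text{(a)}\ \ -\sum_{t\in\Lambda}x_t\le\Phi,\qquad\qquad \text{(b)}\ \ \sum_{t\in\Lambda}x_t^2\le2r\Phi+2\sum_{t\in\Lambda}\big(r-X_t(s_t)\big)x_t.$$

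*Proof.* Let $\tau_0$ be the first step of $\Lambda$. The left side of (a) is at most
$$X_{\tau_0}(s_{\tau_0})+\sum_{t=\tau_0}^{\tau-1}\big(X_{t+1}(s_{t+1})-X_t(s'_t)\big).$$
A term with $s'_t=g$ equals $X_{t+1}(s_{\rm init})$. By monotonicity, the other terms of the sum add up to at most $\|X_\tau\|_1-\|X_{\tau_0}\|_1$. This proves (a).

For (b), apply (a) to $\Psi_t=2rX_t-X_t^2$. This function is nondecreasing in $t$, is at most $2rX_t$, and satisfies $\Psi_t(s_t)-\Psi_t(s'_t)=x_t^2-2(r-X_t(s_t))x_t$. ∎

Under Property 1, part (a) with $X_t=V_t$ gives
$$R\le\sum_{t\le T}d_t+SB. \tag{2}$$

## 4 General Deterioration: Ratchet-Q

Under optimism, the target $c_i+V_i(s'_i)$ has conditional mean at most $Q^\star_i(z_i)$. Since $Q^\star$ only rises, any block of past targets gives a lower bound that stays valid forever.

> **Algorithm 2 (Ratchet-Q).** In step 3 of the template, for every block $I$ of $z_t$ that ends at time $t$, set
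> $$Q(z_t)\leftarrow\max\Big\{Q(z_t),\ \frac1{|I|}\Big(\sum_{i\in I}\big(c_i+V_i(s'_i)\big)-\omega_t\big(d_I,\,1+\|Q_t\|_\infty\big)\Big)\Big\}.$$

Block sums can be merged as in a binary counter, so the algorithm stores $O(SA\ln 2T)$ numbers.

**Theorem 1.** In any deteriorating environment, with probability at least $1-2\delta$, Ratchet-Q has
$$R_K=\tilde O\Big(B\,(SA\Delta/c_{\min})^{1/3}K^{2/3}+B\sqrt{SAHK}+BSAH\Big).$$

The proof is in Appendix B.1. It follows the implicit recursion of Chen et al. (2021), with a different reference sequence. Their finite-horizon values need not be monotone in time here, so we use the scaled values $(1-(1-\frac1{2H})^h)Q^\star_t$.

**Theorem 2.** Let $S\ge3$, $A\ge2$, $B\ge8$, $0<c_{\min}\le1$, $0<\Delta\le B/4$ and $K\ge32SA$. For every learner there is a deteriorating environment with rise at most $\Delta$ on which
$$\mathbb E R_K=\Omega\Big(B\sqrt{SAK}+\min\big\{BK,\ B\,(SA\Delta/c_{\min})^{1/3}K^{2/3}\big\}\Big).$$
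This environment is fixed in advance, has no deletions, and changes only between episodes.

The proof is in Appendix D. The two theorems match up to logarithms when $K\ge SAH(B/\Delta)^2$. Without a restriction on $\Delta$, the rate is $B(SAH)^{1/3}K^{2/3}$ for all $K\gtrsim SAH$, and linear regret is unavoidable for $SA\lesssim K\lesssim SAH$.

For smaller $\Delta$ we do not determine the minimax regret. We can show that at $\Delta=0$ the polynomial dependence on $H$ disappears.

**Proposition 3.** Suppose that no action is deleted and $Q^\star_t$ is constant, while costs and transitions change arbitrarily. There is a learner, given $B$, $K$ and $c_{\min}$, with $R_K=\tilde O(BSA\sqrt K+BS^2A^2)$ with probability at least $1-3\delta$.

This learner, described in Appendix B.2, solves a nonconvex optimization problem. We do not claim that it is efficient.

## 5 Rising Costs and Deletions: Ratchet-Advantage

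With fixed transitions, we track costs separately and estimate $P_zV_t$ in pieces. Let $\ell(u)$ be the largest power of two dividing $u$. With $V_0=0$, define
$$D_u=V_u-V_{u-\ell(u)}\ge0,\qquad r_u=\|D_u\|_\infty,\qquad x_{u,i}=D_u(s'_i)-D_u(s_i).$$
Call $u$ *alive* at time $t$ if $u\le t<u+\ell(u)$. The alive indices are the positive integers obtained by clearing low-order bits of $t$. Hence
$$V_t=\sum_{u\text{ alive at }t}D_u. \tag{3}$$

> **Algorithm 3 (Ratchet-Advantage).** Start with $\underline c\equiv0$. In step 3 of the template, with $z=z_t$:
> 1. For every block $I$ of $z$ that ends at time $t$, set
> $$\underline c(z)\leftarrow\max\Big\{\underline c(z),\ \frac{\sum_{i\in I}c_i-\omega_t(c_I,1)}{|I|}\Big\}.$$
> 2. For each alive $u$, let $I_u=\{i\in[u,t]:z_i=z\}$. Increase $Q(z)$ by
> $$\Big(\underline c(z)+\sum_{u\text{ alive at }t}\frac{\sum_{i\in I_u}x_{u,i}-\omega_t(x_{u,I_u},r_u)}{|I_u|}\Big)_+ .$$

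Each alive index needs one snapshot of $V$ and three numbers per pair. The memory is again $O(SA\ln 2T)$ numbers.

**Theorem 4.** In any environment with rising costs, with probability at least $1-5\delta$, Ratchet-Advantage has
$$R_K=\tilde O\Big(B\sqrt{SAK}+\min\big\{\sqrt{BLK},\ (B\Delta_0SA)^{1/3}K^{2/3}\big\}+BS^2A\Big).$$

The proof is in Appendix C. Its key fact is that every old value function still satisfies the Bellman inequality for the current instance. This bounds the upward drift of each $D_u$ along the trajectory, and Lemma 2 turns that bound into a variance bound.

**Theorem 5.** Let $S\ge3$, $A\ge2$, $B\ge8$, $0<c_{\min}\le\frac12$, $L\ge1$, $0<\Delta_0\le B/4$ and $K\ge32BSA$. For every learner there is an environment with rising costs, at most $L$ increases and rise at most $\Delta_0$, on which
$$\mathbb E R_K=\Omega\Big(B\sqrt{SAK}+\min\big\{\sqrt{BLK},\ (B\Delta_0SA)^{1/3}K^{2/3}\big\}\Big).$$

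**Comparison with Chen and Luo (2022).** For general cost changes of known total variation $\Delta_c$, their rate is $(BSAT_\star\Delta_c)^{1/3}K^{2/3}$, where $T_\star$ bounds optimal hitting times. Without deletions, $\Delta_0\le\min\{B,T_\star\Delta_c\}$. So for rising costs our $K^{2/3}$ term is never larger, needs no prior knowledge, and stays bounded as $T_\star\Delta_c$ grows. For $L$ changes they obtain $\tilde O(BS\sqrt{ALK})$, where one change may affect every pair. When each change raises one cost, Theorem 4 replaces this product by the sum $B\sqrt{SAK}+\sqrt{BLK}$.

**Comparison with Chen et al. (2021).** With $L=0$, Theorem 4 gives $\tilde O(B\sqrt{SAK}+BS^2A)$. Their model-based algorithm attains this bound in a fixed environment when $B$ is known. Ratchet-Advantage keeps it under any number of adaptively chosen deletions.

## A Summary of Bounds

The table shows leading terms for large $K$, without logarithms.

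| Environment | Upper bound | Lower bound |
|---|---|---|
| Deteriorating, fixed $\Delta>0$ | $B(SA\Delta/c_{\min})^{1/3}K^{2/3}$ | same |
| Rising costs | $B\sqrt{SAK}+\min\{\sqrt{BLK},(B\Delta_0SA)^{1/3}K^{2/3}\}$ | same |
| Deletions only | $B\sqrt{SAK}$ | same |
| Constant $Q^\star$, no deletions | $B\sqrt{SAK\min\{H,SA\}}$ | $B\sqrt{SAK}$ |

## B Omitted Details for Section 4

### B.1 Proof of Theorem 1

Apply Lemma 1, with confidence $\delta/(SA)$, to the errors $d_t$ at the visits to each pair, using $b_t=1+\|Q_t\|_\infty$. A step raises $\|Q\|_\infty$ by at most one, so $b_t\le t$. Thus every run $I$ ending at time $t$ satisfies
$$\Big|\sum_{i\in I}(d_i-\mathbb E_id_i)\Big|\le\omega_t(d_I,b_t). \tag{4}$$

For $h\ge0$, put
$$\theta_h=1-\big(1-\tfrac1{2H}\big)^h,\qquad X_{h,t}=(\theta_hV^\star_t-V_t)_+.$$
Apply Lemma 1 also to each sequence $(X_{h,t}(s'_t))_t$, with range $B$ and confidence $\delta/((h+1)(h+2))$. We work on the intersection of these events, which has probability at least $1-2\delta$.

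**Step 1: optimism.** Suppose Property 1 holds up to time $t$. For each visit $i\le t$ to $z_t$,
$$\mathbb E_i[c_i+V_i(s'_i)]\le Q^\star_i(z_t)\le Q^\star_t(z_t).$$
By (4), every value proposed at time $t$ is at most $Q^\star_t(z_t)$. Property 1 follows by induction, and $b_t\le3B$.

**Step 2: one run.** Let $I$ be a run of $z$ with last time $\tau$, and let $W_I=\sum_{t\in I}d_t^2$. Split $I\setminus\{\tau\}$ into $O(\ln2T)$ blocks. The value proposed by each block is at most $Q_\tau(z)$. Use also $d_\tau\le3B$, the identity $V_t(s_t)=Q_t(z)$ for $t\in I$, and (4). This gives
$$\max\Big\{\sum_{t\in I}d_t,\ \sum_{t\in I}\mathbb E_td_t\Big\}\le\sum_{t\in I}\big(Q_\tau(z)-Q_t(z)\big)+\tilde O\big(\sqrt{W_I}+B\big). \tag{5}$$

**Step 3: a partition of the visits.** Fix $\epsilon>0$, to be chosen later. Set
$$h^\star=\lceil2H\ln(2BT)\rceil,\qquad G=6h^\star,\qquad e_t=Q^\star_t(z_t)-Q_t(z_t)\ge0.$$

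For a pair $z$, let $q=Q^\star_1(z)$. Cover $[q,q+\Delta]$ by the cells $[q+j\epsilon,q+(j+1)\epsilon)$. Cover $[0,q)$ by the cells $[q-y_{j+1},q-y_j)$, where $y_0=0$ and $y_{j+1}=y_j+\epsilon+y_j/G$. There are $O(\Delta/\epsilon+G\ln(2+B/\epsilon))$ cells, and the cell containing $x$ has length at most $\epsilon+(q-x)_+/G$.

A *stretch* is a maximal run of $z$ in which neither $Q_t(z)$ nor $Q^\star_t(z)$ changes cell. Both sequences are monotone, so the total number of stretches is at most some $N\ge SAG$ with
$$N=O\big(SA(\Delta/\epsilon+G\ln(2+B/\epsilon))\big).$$
On a stretch, $Q^\star$ varies by at most $\epsilon$. Moreover, $Q$ varies by at most $\epsilon+e_t/G$ for *every* $t$ in the stretch, because $(q-Q_t(z))_+\le e_t$.

Define
$$U=\sum_te_t,\qquad W=\sum_td_t^2,\qquad \mathcal E=\sum_z\ \max_{0\le\tau\le T}\ \sum_{t\le\tau:\,z_t=z}d_t.$$
Below, $\xi$ denotes a quantity of order $\tilde O(\sqrt{NW}+NB)$. Apply (5) to the stretches and their prefixes, and use Cauchy–Schwarz. We obtain
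$$\mathcal E\le T\epsilon+U/G+\xi. \tag{6}$$

**Step 4: the recursion.** Let
$$F_h=\sum_t\big(\theta_hQ^\star_t(z_t)-Q_t(z_t)\big)_+,$$
so that $F_0=0$ and $F_h\le U$. Since $Q^\star_t(z_t)/(2H)\le c_{\min}\le\mu_t$,
$$\theta_{h+1}Q^\star_t(z_t)\le\theta_hQ^\star_t(z_t)+(1-\theta_h)\mu_t=\mu_t+\theta_h\mathbb E_tV^\star_t(s'_t).$$
Therefore
$$\gamma_t:=\theta_{h+1}Q^\star_t(z_t)-Q_t(z_t)\le\mathbb E_tX_{h,t}(s'_t)+\mathbb E_td_t.$$

On a stretch $I$, each $\gamma_t$ exceeds its average over $I$ by at most $2\epsilon+e_t/G$. Hence
$$\sum_{t\in I}(\gamma_t)_+\le\Big(\sum_{t\in I}\gamma_t\Big)_++\sum_{t\in I}(2\epsilon+e_t/G).$$
Applying (5) and summing over stretches gives
$$F_{h+1}\le\sum_t\mathbb E_tX_{h,t}(s'_t)+3T\epsilon+2U/G+\xi.$$

For each state $s$, the sequence $X_{h,t}(s)$ has total variation at most $2B$. Also $s_{t+1}=s'_t$ unless $s'_t=g$. Thus
$$\sum_tX_{h,t}(s'_t)\le\sum_tX_{h,t}(s_t)+2SB\le F_h+2SB,$$
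where the last step uses $V^\star_t(s_t)\le Q^\star_t(z_t)$ and $V_t(s_t)=Q_t(z_t)$.

By Lemma 1, passing to conditional expectations adds at most
$$\tilde O\big(\sqrt{B(U+SB)}+B\big)\le U/G+\tilde O(BG+SB).$$
So $F_{h+1}\le F_h+3T\epsilon+3U/G+\xi$ for all $h<h^\star$.

The choice of $h^\star$ gives $U\le F_{h^\star}+1$. It follows that $U\le h^\star(3T\epsilon+\xi)+U/2+1$, and so $U/G\le T\epsilon+\xi$. With (6),
$$\mathcal E\le2T\epsilon+\tilde O(\sqrt{NW}+NB). \tag{7}$$

**Step 5: conclusion.** By (2),
$$R\le\mathcal E+SB,\qquad c_{\min}T\le C\le B(K+S)+\mathcal E.$$
Along the visits to one pair, the weights $B-V_t(s_t)$ lie in $[0,B]$ and are nonincreasing. Summation by parts gives $\sum_t(B-V_t(s_t))d_t\le B\mathcal E$. Lemma 2(b), with $X_t=V_t$ and $x_t=d_t-c_t\le d_t$, now yields
$$W\le2C+2\sum_tx_t^2\le6B^2(K+S)+6B\mathcal E.$$

Take $\epsilon=\rho c_{\min}$ with $\frac1{8K}\le\rho\le\frac18$, and put $Z=SA\Delta/c_{\min}\le2SAH$. Then $N=\tilde O(SAH+Z/\rho)$. Substitute the bounds on $T$ and $W$ into (7) and solve for $\mathcal E$:
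$$\mathcal E=\tilde O\Big(B\big(\rho K+\sqrt{ZK/\rho}+Z/\rho+\sqrt{SAHK}+SAH\big)\Big).$$
The choice $\rho=\frac18\min\{1,(Z/K)^{1/3}+1/K\}$ proves the theorem. ∎

### B.2 Proof of Proposition 3

We adapt the elimination argument for linear $Q^\star/V^\star$ models of Du et al. (2021).

A *candidate* is a table $f$ with entries in $[0,2B]$ such that $f(s):=\min_af(s,a)\le B$ for all $s$. Time is divided into epochs $I_1,I_2,\dots$. Put
$$E_j(f)=\sum_{t\in I_j}\big(c_t+f(s'_t)-f(z_t)\big),\qquad \beta=\lambda B(\sqrt K+SA),$$
where $\lambda$ is a sufficiently large polylogarithm of $BSAK/(c_{\min}\delta)$.

Call $f$ *feasible* for epoch $j$ if $\sum_{i<j}E_i(f)^2\le\beta^2$. In epoch $j$ the learner is greedy for a feasible $f_j$ that minimizes $f(s_{\rm init})$. The epoch ends as soon as $E_j(f_j)\ge4\beta$.

Suppose $Q^\star$ is feasible for all $J$ epochs begun by step $T$. View a candidate as the vector of its pair values and state values, which has dimension at most $2SA$. Then $E_i(f)-E_i(Q^\star)=\langle\phi_i,f-Q^\star\rangle$ for a vector $\phi_i$ with $\|\phi_i\|_2\le2|I_i|$.

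Let $\Sigma_j=\mathrm{Id}+\sum_{i<j}\phi_i\phi_i^\top$. For $j<J$, feasibility and the stopping rule give
$$\|f_j-Q^\star\|_{\Sigma_j}^2\le8B^2SA+4\beta^2\le5\beta^2,\qquad \langle\phi_j,f_j-Q^\star\rangle\ge3\beta.$$
Hence $\|\phi_j\|^2_{\Sigma_j^{-1}}\ge1$ and $\det\Sigma_{j+1}\ge2\det\Sigma_j$. Since $\det\Sigma_J\le(1+4T^2)^{2SA}$, we get $J=O(SA\ln2T)$.

Telescoping $f_j$ within each epoch and using $f_j(s_{\rm init})\le V^\star(s_{\rm init})$ gives
$$R\le J(4\beta+3B).$$
This is the claimed regret bound, and it also bounds $T$ polynomially.

It remains to check that $Q^\star$ stays feasible. The summands of $E_i(Q^\star)$ are martingale differences with conditional variance at most $2\mu_t+2\mathrm{Var}_t(V^\star(s'_t))$. Lemma 1 gives $\sum_t\mu_t\le2C+\tilde O(1)$. Together with Freedman's inequality and Lemma 6 of Appendix E, this gives, with probability at least $1-3\delta$ and for all $T$,
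$$\sum_{i\le J}E_i(Q^\star)^2=\tilde O(BC+JB^2).$$
By the bounds on $R$ and $J$, the right side is $\tilde O(B^2K+BSA\beta)=\tilde O(\beta^2/\lambda)$. It is at most $\beta^2$ for our choice of $\lambda$, which completes the induction over epochs. ∎

## C Omitted Details for Section 5

Apply Lemma 1 to the following sequences:

- all costs, with confidence $\delta$;
- the costs of each pair, with confidence $\delta/(SA)$;
- for each $u$ and $z$, the values $x_{u,i}/r_u$ at the visits $i\ge u$ to $z$, with confidence $\delta/(2SAu^2)$.

The last application is valid against an adaptive adversary, because $D_u$ is determined before any of these samples is drawn. If $r_u=0$ there is nothing to estimate. We work on these events.

For $z=(s,a)$, let $m_{u,z}=P_zD_u-D_u(s)$. Define
$$\Lambda_u=[u,u+\ell(u))\cap[1,T],\qquad W_u=\sum_{t\in\Lambda_u}x_{u,t}^2,\qquad \beta_u=3\sqrt{\iota_TSAW_u}+4SAr_u\iota_T.$$
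By Cauchy–Schwarz, $\beta_u$ bounds the sum over pairs of the final widths for index $u$. In particular,
$$\sum_z\Big|\sum_{t\in\Lambda_u:\,z_t=z}(x_{u,t}-m_{u,z})\Big|\le\beta_u. \tag{8}$$

Let $\underline c_t$ be $\underline c(z_t)$ after the update at time $t$. For $0\le\tau\le t$, put
$$\sigma_t(\tau)=\mu_t+P_{z_t}V_\tau-V_\tau(s_t).$$
The proof tracks three sums:
$$\Gamma=\sum_t(\mu_t-\underline c_t),\qquad \mathcal G=\sum_t\sigma_t(t),\qquad \mathcal B=\sum_{u\le T}\beta_u.$$

### C.1 Optimism

Mean costs are nondecreasing, so $\underline c_t\le\mu_t$. By (3), whenever $Q(z_t)$ is raised, its new value is at most
$$V_t(s_t)+\mu_t+\sum_{u\text{ alive at }t}m_{u,z_t}=\mu_t+P_{z_t}V_t.$$
Both $\mu_t(z)$ and $V_t$ are nondecreasing, so
$$Q_t(z)\le\mu_t(z)+P_zV_t\quad\text{for every available }z. \tag{9}$$
By (1), Property 1 follows.

A pair available at time $t$ was available at every earlier time. Applying (9) at time $\tau$ therefore gives
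$$\sigma_t(\tau)\ge0\quad\text{for all }0\le\tau\le t, \tag{10}$$
the case $\tau=0$ being immediate.

### C.2 The Cost of Learning the Transitions

**Lemma 3.** $\mathcal G+\mathcal B\le2\Gamma+\tilde O(B\sqrt{SAK}+BS^2A)$.

*Proof.* By (3), $\sigma_t(t)=\mu_t+\sum_{u\text{ alive}}m_{u,z_t}$. The update rule and the confidence bounds give
$$\sigma_t(t)\le Q_{t+1}(z_t)-Q_t(z_t)+\mu_t-\underline c_t+\sum_{u\text{ alive at }t}\frac{2\omega_t(x_{u,I_u},r_u)}{|I_u|}.$$
For fixed $u$ and $z$, the widths are nondecreasing and $|I_u|$ takes the values $1,2,\dots$ in turn. Summing over $t$ yields
$$\mathcal G\le2SAB+\Gamma+2(1+\ln T)\mathcal B. \tag{11}$$

We next bound $W_u$. Let $K_u$ be the number of episodes that start in $\Lambda_u$. By (10),
$$(m_{u,z_t})_+=\big(\sigma_t(u)-\sigma_t(u-\ell(u))\big)_+\le\sigma_t(u).$$
Apply Lemma 2(b) to the constant sequence $X_t=D_u$ with $r=r_u$. The weight $r_u-D_u(s_t)$ lies in $[0,r_u]$ and is the same at all visits to a pair. Grouping by pairs and using (8),
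$$W_u\le2r_u\Big(K_uD_u(s_{\rm init})+\|D_u\|_1+\beta_u+\sum_{t\in\Lambda_u}\sigma_t(u)\Big). \tag{12}$$

For $t\in\Lambda_u$, the function $Z_t=V_t-V_u$ is the sum of the $D_v$ with $v>u$ alive at $t$. Each such $v$ has $\Lambda_v\subseteq\Lambda_u$. Also $\sigma_t(u)=\sigma_t(t)-\sum_vm_{v,z_t}$, with the sum over the same indices. Applying (8) to each $v$ gives
$$\sum_{t\in\Lambda_u}\sigma_t(u)\le\sum_{t\in\Lambda_u}\sigma_t(t)+\sum_{v\in\Lambda_u\setminus\{u\}}\beta_v-\sum_{t\in\Lambda_u}\big(Z_t(s'_t)-Z_t(s_t)\big).$$
Bound the last term by Lemma 2(a) and substitute into (12). With $D_u^+=V_{\max\Lambda_u}-V_{u-\ell(u)}$, we get
$$W_u\le2r_u\big(K_uD_u^+(s_{\rm init})+Y_u\big),\qquad Y_u=\|D_u^+\|_1+\sum_{t\in\Lambda_u}\big(\sigma_t(t)+\beta_t\big).$$

Now sum over the indices $u\le T$ with a given value $\ell(u)=\ell$. Their windows $[u-\ell,u+\ell)$ are disjoint, so
$$\sum_uK_u\le K,\qquad \sum_uD_u^+(s_{\rm init})\le B,\qquad \sum_ur_u\le SB,\qquad \sum_uY_u\le SB+\mathcal G+\mathcal B.$$
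Use $r_u\le B$ in the first part of $W_u$, and Cauchy–Schwarz in both parts:
$$\sum_u\sqrt{W_u}\le B\sqrt{2K}+\sqrt{2SB(SB+\mathcal G+\mathcal B)}.$$
There are $O(\ln2T)$ values of $\ell$. Hence
$$\mathcal B=\tilde O\Big(B\sqrt{SAK}+\sqrt{BS^2A(\mathcal G+\mathcal B)}+BS^2A\Big).$$
Combining this with (11) and applying the AM–GM inequality proves the lemma. ∎

### C.3 The Cost of Tracking the Costs

**Lemma 4.** Let $M=\sum_t(\mu_t-\mu_1(z_t))$. For every $J\ge1$,
$$\Gamma=\tilde O\big(\sqrt{(SA+L)C}+SA+L\big)\qquad\text{and}\qquad\Gamma\le\frac{M}{J}+\tilde O\big(\sqrt{SAJC}+SAJ\big).$$

*Proof.* Let $I$ be a run with last time $\tau$ and total cost $C_I$. Splitting it into blocks and using $c_t^2\le c_t$ gives
$$\sum_{t\in I}\mu_t\le|I|\,\underline c_\tau+\tilde O(\sqrt{C_I}+1). \tag{13}$$
Suppose $\mu_t\ge\mu$ throughout $I$. Apply (13) to the first $i$ visits of $I$, divide by $i$, and sum over $i$. This gives
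$$\sum_{t\in I}(\mu-\underline c_t)_+=\tilde O(\sqrt{C_I}+1). \tag{14}$$
The visits split into at most $SA+L$ runs with constant mean cost. So (14) and Cauchy–Schwarz prove the first bound.

For the second bound, let $\tilde c_t=\max\{\underline c_t,\mu_1(z_t)\}\le\mu_t$. Applying (14) to all visits to each pair gives
$$\sum_t(\tilde c_t-\underline c_t)=\tilde O(\sqrt{SAC}+SA).$$
Along the visits to $z$, the quantity $\tilde c_t-\mu_1(z)+1/T$ is nondecreasing and lies in $[1/T,2]$. Split these visits into $O(J\ln2T)$ runs, on each of which it grows by a factor of at most $1+1/J$. On such a run, (13) gives
$$\sum_{t\in I}(\mu_t-\tilde c_t)\le\frac1J\sum_{t\in I}\Big(\mu_t-\mu_1(z)+\frac1T\Big)+\tilde O(\sqrt{C_I}+1).$$
Summing over all runs finishes the proof. ∎

### C.4 Proof of Theorem 4

Here $\xi$ denotes a quantity of order $\tilde O(B\sqrt{SAK}+BS^2A+\sqrt{BC})$. By (3) and (8),
$$\sum_td_t=\sum_t(c_t-\mu_t)+\mathcal G+\sum_u\sum_{t\in\Lambda_u}(x_{u,t}-m_{u,z_t})\le\mathcal G+\mathcal B+\xi.$$
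So (2) and Lemma 3 give
$$R\le2\Gamma+\xi. \tag{15}$$

To bound $M$, note that $\mu_1(z_t)\ge V^\star_1(s_t)-P_{z_t}V^\star_1$. Since $\mu_t\ge\mu_1(z_t)$, Lemma 6 applies to $V^\star_1$. Together with Freedman's inequality, it shows that, outside an event of probability $2\delta$,
$$\sum_t\mu_1(z_t)\ge\sum_t\big(V^\star_1(s_t)-V^\star_1(s'_t)\big)-\xi\ge kV^\star_1(s_{\rm init})-\xi,$$
where $k$ is the number of episodes begun. Therefore
$$M\le R+K\Delta_0+\xi\le2\Gamma+K\Delta_0+\xi.$$

For $J\ge4$, the second bound of Lemma 4 now gives
$$\Gamma\le2K\Delta_0/J+\xi+\tilde O(\sqrt{SAJC}+SAJ).$$
Substitute this into (15), use $C\le BK+R$, and solve for $R$:
$$R\le\tilde O\big(K\Delta_0/J+\sqrt{SAJBK}+SAJ+B\sqrt{SAK}+BS^2A\big).$$
Take $J=4+(K\Delta_0^2/(BSA))^{1/3}$. Since $\Delta_0\le B$, we have $SAJ=O(SA+\sqrt{BSAK})$. This proves the bound with $(B\Delta_0SA)^{1/3}K^{2/3}$.

The first bound of Lemma 4 similarly gives
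$$R\le\tilde O(\sqrt{BLK}+L+B\sqrt{SAK}+BS^2A).$$
If $L\le BK$, then $L\le\sqrt{BLK}$. Otherwise the previous bound suffices, because $(B\Delta_0SA)^{1/3}K^{2/3}\le BK+SA\le\sqrt{BLK}+SA$. ∎

## D Lower Bounds

Let $m=S-2$ and $d=mA\ge SA/3$. Every action at $s_{\rm init}$ costs $c_{\min}$ and leads to one of $m$ further states, chosen uniformly. At these states, each action either reaches the goal or stays put.

The episodes are divided into *phases* of $k$ episodes. In each phase, each of the $m$ states has one *good* action, drawn uniformly and independently. Its other actions are *ordinary* and share one law. There are $J=\lfloor K/k\rfloor$ phases, and any remaining episodes use the last instance.

Expected regret equals the expected sum of the gaps $Q^\star_t(z_t)-V^\star_t(s_t)$, which are nonnegative. It suffices to bound the regret averaged over the good actions.

**Lemma 5.** Consider one phase with $k\ge32m$. Suppose that all exit probabilities are at most $p$ and that ordinary actions have gap $\eta$. Suppose also that the KL divergence of an ordinary observation from a good one is at most $\kappa\le dp/(32k)$. Then the expected regret in the phase is at least $\eta k/(16p)$.

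*Proof.* We follow the change-of-measure argument of Auer et al. (2002). Fix a state, and condition on earlier phases and on the good actions at the other states.

The number of plays at this state stochastically dominates a sum of $k$ independent products of a Bernoulli$(1/m)$ variable and a geometric variable with mean $1/p$. This sum has mean $k/(mp)$ and variance at most $2k/(mp^2)$. By Chebyshev's inequality, with probability at least $3/4$ there are at least $n=\lceil k/(2mp)\rceil$ plays. Note that $n\le k/(mp)$.

Let $n_a$ count the uses of $a$ among the first $n$ plays at this state. Write $\mathbb E^a$ for expectation when $a$ is good, and $\mathbb E^0$ for expectation when all its actions are ordinary. The chain rule for KL divergence and Pinsker's inequality give
$$\mathbb E^an_a\le\mathbb E^0n_a+n\sqrt{\kappa\,\mathbb E^0n_a/2}.$$
The average of the right side over $a$ is at most $n/A+n\sqrt{\kappa n/(2A)}\le5n/8$.

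Thus ordinary actions are played at least $3n/4-5n/8=n/8$ times in expectation. Summing over the $m$ states proves the claim. ∎

We also use the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ for Bernoulli laws.

### D.1 Proof of Theorem 2

All costs equal $c=c_{\min}$. For $32d\le k\le K$, set
$$\eta=\frac c8\sqrt{d/k},\qquad v_j=B/4+j\eta.$$
In phase $j=0,\dots,J-1$, the good action exits with probability $c/v_j$, and ordinary actions exit with probability $(c-\eta)/v_j$.

The optimal action values are then $v_j$ for the good action and $v_j+\eta=v_{j+1}$ for the others. So $Q^\star$ is nondecreasing whichever good actions are drawn, and its rise is at most $J\eta$. If $J=1$ or $J\eta\le\Delta$, all optimal costs are at most $1+B/2\le B$.

Lemma 5 applies with $p=4c/B\le\frac12$ and $\kappa=8\eta^2/(cB)=dp/(32k)$. Each phase contributes at least $B\sqrt{dk}/512$, so
$$\mathbb ER_K=\Omega\big(BK\sqrt{d/k}\big).$$
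Taking $k=K$ gives a stationary instance with regret $\Omega(B\sqrt{SAK})$.

For the other term, take
$$k=\Big\lceil\max\big\{32d,\ (Kc\sqrt d/\Delta)^{2/3}\big\}\Big\rceil.$$
If $k\le K$, then $J\eta\le Kc\sqrt d/(8k^{3/2})\le\Delta$, and $BK\sqrt{d/k}$ has the order of the claimed minimum. If $k>K$, the stationary bound is already at least this large. ∎

### D.2 Proof of Theorem 5

The stationary instance above gives the term $B\sqrt{SAK}$. For the other term, let every action at the $m$ states exit with probability $p=2/B$, and let its cost take values in $\{\frac12,1\}$. Set
$$k=\Big\lceil\max\big\{32d,\ (K\sqrt{Bd}/\Delta_0)^{2/3},\ dK/L\big\}\Big\rceil,\qquad \eta=\frac1{20}\sqrt{\frac d{Bk}}.$$
Because $K\ge32BSA$, the quantity $K\sqrt{Bd/k}$ is at least a constant times the claimed minimum. If $k>K$, it is at most $\sqrt{BdK}$, and the stationary bound suffices. So assume $k\le K$.

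In phase $j$, the good action has mean cost $\frac58+j\eta$, and ordinary actions have mean cost $\frac58+(j+1)\eta$. Mean costs are nondecreasing, and there are at most $dJ\le L$ increases.

We have $J\eta B\le\Delta_0\le B/4$. Hence these means lie in $[\frac58,\frac78]$, and the optimal cost rises by at most $\Delta_0$. All optimal costs are at most $1+B/2\le B$.

Ordinary actions have gap $\eta$, and $\kappa\le22\eta^2\le dp/(32k)$. By Lemma 5, each phase contributes at least $\sqrt{Bdk}/640$. The total is $\Omega(K\sqrt{Bd/k})$. ∎

## E Concentration Inequalities

*Proof of Lemma 1.* Fix an interval $I$ ending at $n$, a sign, and $\lambda=2^{-j}$ with $j\ge1$. Let $y_i=\pm x_i\mathbf 1\{2\lambda b_i\le1\}$. Since $e^{y-y^2}\le1+y$ for $y\ge-\frac12$,
$$\mathbb E_i\exp(\lambda y_i-\lambda^2y_i^2)\le\exp(\lambda\mathbb E_iy_i).$$
Write $W=\sum_{i\in I}x_i^2$. By Markov's inequality, except with probability $\lambda\delta/(4n^3)$,
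$$\sum_{i\in I}(y_i-\mathbb E_iy_i)\le\lambda W+\frac1\lambda\ln\frac{4n^3}{\lambda\delta}.$$
These failure probabilities sum to less than $\delta$ over all signs, $j$ and $I$.

Choose the largest such $\lambda$ not exceeding $\min\{1/(2b_n),\sqrt{\iota/W}\}$. Then no term is truncated and $1/\lambda\le4b_nn$, so the logarithm is at most $\iota$. The right side is at most $3\sqrt{\iota W}+4b_n\iota$. ∎

**Freedman's inequality.** We use the following standard consequence of Freedman (1975), obtained by a union bound over intervals and dyadic variance levels. Let $x_i$ be martingale differences with $|x_i|\le b$. With probability at least $1-\delta$, every interval $I$ ending at $n$ satisfies
$$\Big|\sum_{i\in I}x_i\Big|=O\bigg(\sqrt{\sum_{i\in I}\mathrm{Var}_i(x_i)\,\ln\frac{2n}\delta}+b\ln\frac{2n}\delta\bigg).$$

The last lemma is the usual total-variance bound for SSP, as in Chen et al. (2021). We include the proof to show that it does not need stationarity.

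**Lemma 6.** Let $U:\mathcal S\to[0,B]$ be fixed, with $U(s_t)\le\mu_t+\mathbb E_tU(s'_t)$ at every step. With probability at least $1-\delta$, for all $T$,
$$\Sigma:=\sum_{t\le T}\mathrm{Var}_t(U(s'_t))=\tilde O\Big(B\sum_{t\le T}\mu_t+B^2\Big).$$

*Proof.* Write each variance as
$$\big[\mathbb E_tU(s'_t)^2-U(s'_t)^2\big]+\big[U(s'_t)^2-U(s_t)^2\big]+\big[U(s_t)^2-(\mathbb E_tU(s'_t))^2\big].$$
The first bracket is a martingale difference with conditional variance at most $4B^2\mathrm{Var}_t(U(s'_t))$. By Freedman's inequality, its sum is $\tilde O(B\sqrt\Sigma+B^2)$. The second bracket telescopes to at most $B^2$. The third is at most $2B\mu_t$. Solving for $\Sigma$ proves the lemma. ∎
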